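# Lazy Queries Can Close the Dimension Gap in Gradient-Variation Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are observed, online convex optimization admits regret of order $\sqrt{V_T}$, where $V_T$ is the gradient variation of the losses. With only two function values per round, the best known bound is $\tilde O(d^{3/2}\sqrt{V_T})$, although the worst-case regret is $O(\sqrt{dT})$. We close this gap with a lazy replay method called LARE. It reuses recent queries to shift the next action, audits them with a fresh query, and shortens the reuse horizon only when the audits fail. On every convex body, and without knowing $V_T$, its regret is $O(\sqrt{dV_T})$ plus a term that is polynomial in $d$ and independent of $T$. The factor $\sqrt d$ is optimal. For linear losses on the unit ball, we determine the long-horizon minimax regret at every variation level: it is $\Theta(d+d^{7/6}V_T^{1/6}+\sqrt{dV_T})$. This characterization extends to multi-point feedback.

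## 1 Introduction

Zeroth-order (ZO) methods optimize losses that can be evaluated but not differentiated. Their guarantees are weaker than those of gradient methods by a factor that grows with the dimension, and a basic task is to identify that factor.

We study it in online convex optimization (OCO) with two-point feedback [2]. An adversary fixes convex losses $f_1,\dots,f_T$ on $\mathcal X\subset\mathbb R^d$ in advance. In round $t$, the learner chooses $w_t^+,w_t^-\in\mathcal X$ and observes $f_t$ at both points. Its regret is

$$
\mathcal R_T\triangleq\mathbb E\sum_{t=1}^T\frac{f_t(w_t^+)+f_t(w_t^-)}2-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$

In the worst case, two-point feedback raises the regret from $\sqrt T$ to $\sqrt{dT}$ [3, 4].

Losses often change slowly, as measured by the gradient variation

$$
V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .
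$$

A learner that sees gradients can use the last one as a prediction and obtain regret of order $\sqrt{V_T}$ [5]. A ZO learner sees one directional derivative per round, so a full prediction contains queries that are about $d$ rounds old. Existing methods pay for this age with a factor $d^{3/2}$, even for linear losses [6, 7]. This leaves the following question.

> *Can a two-point method adapt to the gradient variation while paying only $\sqrt d$ for the dimension?*

We show that it can. Our audit step draws on the *lazy query* principle of Xiao, Ling and Chen [1]: reuse old queries only when a test says that they are still useful.

### 1.1 Related works

The relevant literature falls into three groups.

**Gradient variation in ZO.** Chiang, Lee and Lu [6] introduced the problem and obtained leading terms $d^{3/2}\sqrt{V_T}$ for linear losses and $d^2\sqrt{V_T}$ for smooth convex losses, up to logarithms. Yu, Yan and Zhao [7] improved the latter to $\tilde O(d^{3/2}\sqrt{V_T})$, which is the best bound we know. Wang, Barik and Tan [8] obtain a factor $\sqrt d$ in terms of the error of supplied gradient predictions. This does not give $\sqrt{dV_T}$, because the previous gradient is not available as a prediction. They also show that one-point feedback cannot avoid $\sqrt T$ regret.

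**Reuse of old queries.** Residual feedback [9] always subtracts the previous function value. The LAZO method [1] does so only when the resulting estimate is below a threshold, and its multi-point version reuses queries over a horizon of several rounds. Our threshold and reuse horizon resemble these, and we take the comparison of old queries with a fresh one from that work. Its goal is to save queries at $O(\sqrt{dT})$ regret, and it does not study regret in terms of $V_T$.

**Path-length bounds for bandits.** Building on [10], Bubeck, Li, Luo and Wei [11] bias a multi-armed bandit learner towards its last arm, so that the gain cancels the stability term. Zhang [12] showed that this also gives a second-order path-length bound. Our shift is a continuous counterpart of their cancellation. For linear bandits on the ball, [11] obtains a factor $d^{3/2}$ with the unsquared path length. We also use sampling along Hessian eigenvectors [13] and smoothing by exponential perturbations [14, 15].

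### 1.2 Our contributions

In this summary, the radius and the Lipschitz and smoothness constants are at most one.

- **C1)** We propose LARE, which has regret $O(\sqrt{dV_T}+d^3)$ for smooth convex losses on any convex body. It does not need $V_T$, and the bound has no logarithmic factors.
- **C2)** On the ball, LARE selects its reuse horizon online. Its regret is $O(\min\{\sqrt{dV_T}+d^2,\ d^{3/2}\sqrt{V_T}+d\})$ for smooth convex losses and $O(d+d^{7/6}V_T^{1/6}+\sqrt{dV_T})$ for linear losses.
- **C3)** We prove that all three terms of the last bound are necessary. With $2K$ queries per round, the results on the ball hold with $d/K$ in place of $d$.

## 2 Lazy Replay for Zeroth-Order OCO

This section develops the **LA**zy **RE**play (**LARE**) method.

### 2.1 Preliminaries

Let $d\ge2$, and let $\mathbb B$ be the Euclidean unit ball.

**Assumption 1 (Convex body).** $\mathcal X$ is compact and convex, and $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$ for some $r>0$.

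**Assumption 2 (Convex Lipschitz losses).** Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3 (Smoothness).** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

The learner knows $r,R,G,L$ and $T$. Set $\gamma=G/(dT(G+2LR))$ and $\varepsilon=G/(dT)$. A *probe* at $y\in\mathcal X$ along a unit vector $v$ queries $w_t^\pm=(1-\gamma)y\pm\gamma rv\in\mathcal X$ and returns

$$
a=\frac{f_t(w_t^+)-f_t(w_t^-)}{2\gamma r}.
$$

The segment $[w_t^-,w_t^+]$ lies within distance $2\gamma R$ of $y$. Hence

$$
|a|\le G,\qquad |a-\langle\nabla f_t(y),v\rangle|\le\varepsilon,\qquad f_t(w_t^\pm)\le f_t(y)+2GR/T. \tag{1}
$$

### 2.2 Observation: A trade-off in the age of queries

This subsection is motivation and is not used in the proofs. Consider linear losses $\langle g_t,\cdot\rangle$ and gradient descent with stepsize $\eta$. Old queries can be used in two ways.

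**As a baseline.** A table of the latest partial derivatives lags by about $d$ rounds, so its total squared error can reach $d^2V_T$. Importance weighting multiplies this by $d$. The regret bound $1/\eta+\eta d^3V_T$ then gives $d^{3/2}\sqrt{V_T}$.

**As a shift.** Suppose a probe along a random direction $v$ returns $a=\langle g_t,v\rangle$. The estimate $dav$ has stability cost $\eta d^2a^2$. If we move the next action by $-2\eta d^2av$, its loss decreases by

$$
2\eta d^2a\langle g_{t+1},v\rangle\ \ge\ \eta d^2a^2-\eta d^2\langle g_{t+1}-g_t,v\rangle^2 .
$$

The stability cost is repaid. The remainder has mean $\eta d\|g_{t+1}-g_t\|^2$, which suggests $\sqrt{dV_T}$.

**The trade-off.** This shift is about $d$ times longer than a gradient step, so it may leave $\mathcal X$. Pooling $m$ probes earns the same gain with a shorter shift, but the probes are then $m$ rounds old. We therefore need a geometry that keeps shifts feasible and a rule for choosing $m$.

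### 2.3 Key idea: A reuse rule and an audit rule

LARE uses a potential $\Phi$ with Hessian $H$, a threshold $D$, and a set of horizons $m$, each with a level $\ell(m)$. At a dual point $\theta$, it draws a *frame* of unit vectors $v_1,\dots,v_n$ with weights $\omega_1,\dots,\omega_n$, where $n=m-1$. We use two configurations.

**Ball ($\mathcal X=R\mathbb B$).** Let $\Phi(\theta)=R\sqrt{1+\|\theta\|^2}$, $D=1/4$ and $m\in\{3,\dots,d+1\}$. Take $v_1=\theta/\|\theta\|$, or a fixed unit vector if $\theta=0$, with $\omega_1=1$. Take $v_2,\dots,v_n$ to be a uniformly random orthonormal system in $v_1^\perp$, each with weight $W=(d-1)/(n-1)$. Set

$$
\ell(m)=320\,mW^{3/2}G+64\,mW^2LR .
$$

**General body.** Let $Z$ have density $p(z)\propto e^{-d\|z\|}$ on $\mathbb R^d$, and define

$$
\phi(\theta)=\max_{x\in\mathcal X}\Big\{\langle\theta,x\rangle-\frac{\|x\|^2}{2R}\Big\},\qquad \Phi(\theta)=\mathbb E\,\phi(\theta+Z).
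$$

Let $D=1/(2d)$ and $m=2$. Draw $v_1$ uniformly from an orthonormal eigenbasis of $H(\theta)$, with $\omega_1=W=d$. Set $\ell(2)=32d^3G+128d^2LR$.

In both configurations, the frame consists of orthonormal eigenvectors of $H(\theta)$, and

$$
1\le\omega_i\le W,\qquad \sum_i\omega_i=d,\qquad \mathbb E\sum_i\omega_iv_iv_i^\top=I,\qquad mW\le3d. \tag{2}
$$

**Lemma 1 (Geometry).** *In both configurations, $\Phi$ is convex and twice continuously differentiable, and the following hold for all $\theta$.*

1. *$\nabla\Phi(\theta)\in\mathcal X$, $\ 0\preceq H(\theta)\preceq RI$, and $\Phi(\theta)-\Phi(0)\ge\langle\theta,u\rangle-2R$ for all $u\in\mathcal X$.*
2. *If $\|\Delta\|,\|h\|\le D$, then $\nabla\Phi(\theta+\Delta)-H(\theta)h\in\mathcal X$.*
3. *If $|\langle\Delta,\theta\rangle|\le\|\theta\|$ (ball) or $\|\Delta\|\le D$ (general body), then*
$$
\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle+\Delta^\top H(\theta)\Delta .
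$$

LARE runs in epochs, each divided into blocks of $m$ rounds. The *reuse rule* turns the queries of one block into a shift for the next block, provided that they pass a norm test. The *audit rule* spends one fresh probe per block to measure what the shift actually earns.

---

**Algorithm 1 (LARE).** For epochs $k=0,1,\dots$, set $\Lambda=\Lambda_k=2^k\min_m\ell(m)$, and let $m=m_k$ be the smallest horizon with $\ell(m)\le\Lambda$. Set $\theta_1=s_1=0$ and $S_0=0$. For blocks $b=1,2,\dots$:

1. If fewer than $m$ rounds remain, query the origin in these rounds and stop.
2. Set $x_b=\nabla\Phi(\theta_b)$, $H_b=H(\theta_b)$ and $y_b=x_b-s_b$. Draw a frame $v_1,\dots,v_n$ at $\theta_b$. Let $v_0=s_b/\|s_b\|$, or a fixed unit vector if $s_b=0$.
3. Assign $v_0,\dots,v_n$ to the $m$ rounds by an independent uniform permutation. Probe at $y_b$ along them, obtaining $a_0,\dots,a_n$.
4. Compute
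$$
\hat g_b=\sum_{i=1}^n\omega_ia_iv_i,\qquad \Delta_b=-\frac m\Lambda\hat g_b,\qquad \theta_{b+1}=\theta_b+\Delta_b .
$$
5. **Reuse rule.** Set
$$
h_b=\frac{8m}\Lambda\sum_{i=1}^n\omega_i^2a_iv_i,\qquad \chi_b=\mathbf 1\{\|h_b\|\le D\},\qquad s_{b+1}=\chi_bH_bh_b .
$$
6. **Audit rule.** Compute the cost $C_b=\Lambda\,\Delta_b^\top H_b\Delta_b$, the measured gain $\Gamma_b=m\|s_b\|a_0$, and the deficit
$$
S_b=S_{b-1}+2\chi_bC_b-\Gamma_b .
$$
If $S_b>R\Lambda$, the epoch *fails* and the next epoch starts.

---

On the ball, a round takes $O(d^2)$ arithmetic operations. On a general body, the method evaluates the integrals $\nabla\Phi$ and $H$. They require no loss queries, and we make no claim about their computational cost.

## 3 Theoretical Analysis

We first explain the main difficulty and then state the guarantees. All proofs are in the supplementary material. Write $\mathbb E_b$ for expectation given the history before block $b$.

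### 3.1 Challenge: Rejected queries are never repaid

As observed in [1], a test that depends on the current queries can bias a gradient estimate. In LARE the test affects only the shift, so $\hat g_b$ remains unbiased up to the finite-difference error.

The price is that a rejected block incurs its stability cost and earns nothing. These are also the blocks with the largest answers. The next lemma shows that they carry at most about half of the expected cost, which explains the factor $2$ in the audit rule.

**Lemma 2 (Cost of rejection).** *Under Assumptions 1–3, every block satisfies*
$$
\mathbb E_b[C_b]\le2\,\mathbb E_b[\chi_bC_b]+mGR/T .
$$

### 3.2 Results in online convex optimization

The deficit is observable, and it controls the regret.

**Lemma 3 (Regret of the epochs).** *Under Assumptions 1–3, all queries of LARE lie in $\mathcal X$, and*
$$
\mathcal R_T\le4R\;\mathbb E\sum_{k:\ \text{epoch }k\text{ starts}}\Lambda_k .
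$$

Next, a large deficit can only come from changes in the losses.

**Lemma 4 (Failure probability).** *Under Assumptions 1–3, given the history at its start, an epoch with parameters $\Lambda,m,W$ fails with probability at most $96\,m^3WV_T/\Lambda^2$.*

Combining the two lemmas gives our upper bounds. Constants hidden in $O(\cdot)$ are universal.

**Theorem 1 (LARE on a general body).** *Under Assumptions 1–3, the general configuration satisfies*
$$
\mathcal R_T=O\big(R\sqrt{dV_T}+d^3GR+d^2LR^2\big).
$$

**Theorem 2 (LARE on the ball).** *Under Assumptions 1–3 with $\mathcal X=R\mathbb B$, the ball configuration satisfies*
$$
\mathcal R_T=O\Big(R\min_{3\le m\le d+1}\Big\{m\sqrt{dV_T}+\frac{d^{3/2}G}{\sqrt m}+\frac{d^2LR}m\Big\}\Big). \tag{3}
$$
*Consequently,*
$$
\mathcal R_T=O\Big(R\big[\sqrt{dV_T}+d^{7/6}G^{2/3}V_T^{1/6}+dG\big]+R\big[d^{5/4}(LR)^{1/2}V_T^{1/4}+dLR\big]\Big). \tag{4}
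$$

The longest horizon in (3) gives the known leading term $d^{3/2}\sqrt{V_T}$, and the shortest gives $\sqrt{dV_T}$. LARE attains the best of these bounds without being told $V_T$.

### 3.3 Results on optimality

Linear losses satisfy Assumption 3 for every $L\ge0$, so the next bound applies to all the classes above.

**Theorem 3 (Lower bound).** *Let $\mathcal X=R\mathbb B$, $G>0$ and $V\ge0$, and let $T$ be sufficiently large in terms of $d,G,V$. For every randomized two-point learner, there is a fixed sequence of $G$-Lipschitz linear losses with $V_T\le V$ such that*
$$
\mathcal R_T\ge cR\big[\sqrt{dV}+d^{7/6}G^{2/3}V^{1/6}+dG\big],
$$
*where $c>0$ is universal.*

Thus the leading term in Theorems 1 and 2 is optimal. For linear losses, the second bracket in (4) vanishes and the two bounds match. With $G=R=1$, there are three regimes.

| Variation | Minimax regret | Best horizon in (3) |
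|---|---|---|
| $V\le1/d$ | $\Theta(d)$ | $\Theta(d)$ |
| $1/d\le V\le d^2$ | $\Theta(d^{7/6}V^{1/6})$ | $\Theta((d^2/V)^{1/3})$ |
| $V\ge d^2$ | $\Theta(\sqrt{dV})$ | $\Theta(1)$ |

## 4 Extension to Multi-point Feedback

Suppose the learner chooses $2K$ points simultaneously in each round, where $1\le K<d$, and suffers their average loss. It can then make $K$ probes per round.

In the ball configuration, allow every horizon $m$ with $3\le mK\le d+1$, and set $n=mK-1$. In step 3, assign $v_0,\dots,v_n$ uniformly to the $mK$ probes of the block. All other formulas are unchanged.

**Theorem 4 (Multi-point feedback).** *With $2K$ queries per round, the upper bound (4) and the lower bound of Theorem 3 hold with $d$ replaced by $\bar d=d/K$.*

## 5 Conclusions

Adapting to gradient variation costs a two-point learner the same factor $\sqrt d$ as worst-case learning. To reach this rate, we used old queries to shift the action and let fresh queries decide how long they are reused. For linear losses on the ball, the resulting bound is optimal at every variation level.

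We have not shown that the terms involving $L$, or the additive $d^3$ for general bodies, are optimal. Our guarantees also concern expected regret against losses fixed in advance. Sharper additive terms and adaptive adversaries are natural next questions.

---

# Supplementary Material

The proofs for the ball are written for $K$ probes per round, with $\bar d=d/K$. They therefore cover Theorem 4, and $K=1$ is the two-point case. The relations (2) hold for every $K$, since $n-1=mK-2\ge mK/3$ gives $W\le3\bar d/m$.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

**Ball.** By scaling, take $R=1$. Let $\rho=\sqrt{1+\|\theta\|^2}$. Then

$$
\nabla\Phi(\theta)=\theta/\rho,\qquad H=H(\theta)=\rho^{-1}\big(I-\theta\theta^\top/\rho^2\big).
$$

The eigenvalue of $H$ is $\rho^{-3}$ along $\theta$ and $\rho^{-1}$ on $\theta^\perp$. Together with $\Phi(\theta)-\Phi(0)\ge\|\theta\|-1$, this proves part 1.

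For part 2, let $\rho'=\sqrt{1+\|\theta+\Delta\|^2}\le5\rho/4$ and $x'=(\theta+\Delta)/\rho'$. Since $\|H\theta\|\le1/\rho$ and $\|H\|\le1/\rho$, we have

$$
|\langle x',Hh\rangle|\le\frac5{16\rho\rho'},\qquad \|Hh\|\le\frac1{4\rho}.
$$

Using $\|x'\|^2=1-\rho'^{-2}$, we obtain

$$
\|x'-Hh\|^2\le1-\rho'^{-2}\Big(1-\frac{25}{32}-\frac{25}{256}\Big)<1 .
$$

For part 3, let $\alpha=\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle$. Then $\alpha\ge\rho-\|\theta\|/\rho\ge\rho/2$. Direct expansion gives $\Phi(\theta+\Delta)^2=\alpha^2+\rho\,\Delta^\top H\Delta$. Hence

$$
\Phi(\theta+\Delta)\le\alpha+\frac{\rho\,\Delta^\top H\Delta}{2\alpha}\le\alpha+\Delta^\top H\Delta .
$$

**General body.** The gradient $\nabla\phi(\theta)$ is the projection of $R\theta$ onto $\mathcal X$. It is $R$-Lipschitz, so $0\preceq\nabla^2\phi\preceq RI$ almost everywhere, and

$$
\nabla\Phi(\theta)=\int\nabla\phi(z)\,p(z-\theta)\,dz,\qquad H(\theta)=\int\nabla^2\phi(z)\,p(z-\theta)\,dz .
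$$

Jensen's inequality gives $\Phi(\theta)\ge\phi(\theta)\ge\langle\theta,u\rangle-R/2$. The norm $\|Z\|$ has a Gamma law with shape and rate $d$, so $\Phi(0)\le R\,\mathbb E\|Z\|=R$. This proves part 1.

The ratio $p(z-\theta-\Delta)/p(z-\theta)$ lies between $e^{-d\|\Delta\|}$ and $e^{d\|\Delta\|}$. Thus $H$ is continuous, and $H(\theta+\Delta)\preceq2H(\theta)$ for $\|\Delta\|\le D$. Taylor's formula gives part 3.

For part 2, differentiate the density in the formula for $\nabla\Phi$. This gives $\nabla\Phi(\theta+\Delta)-H(\theta)h=\int\nabla\phi(z)q(z)\,dz$, where

$$
q(z)=p(z-\theta-\Delta)-d\,\Big\langle\frac{z-\theta}{\|z-\theta\|},h\Big\rangle p(z-\theta)\ \ge\ \big(e^{-1/2}-\tfrac12\big)p(z-\theta)\ge0 .
$$

By symmetry, $\int q=1$. The integral is therefore an average of points of $\mathcal X$. ∎

### A.2 Basic facts about a block

Since $\Lambda\ge\ell(m)$, both configurations satisfy

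$$
mG\le\Lambda/128,\qquad mW^2LR\le\Lambda/64. \tag{5}
$$

Let $\kappa_i\in[0,R]$ be the eigenvalue of $H_b$ at $v_i$. Orthonormality and $\omega_i\ge1$ give

$$
C_b=\frac{m^2}\Lambda\sum_{i=1}^n\omega_i^2\kappa_ia_i^2,\qquad \|\Delta_b\|\le\frac{\|h_b\|}8,\qquad \chi_bC_b\le\frac{R\Lambda}{1024}. \tag{6}
$$

For the general body, $\|h_b\|\le16d^2G/\Lambda\le D$, so $\chi_b=1$ and $\|\Delta_b\|\le D$ always. For the ball, $|\langle\Delta_b,v_1\rangle|\le mG/\Lambda\le1$. Thus Lemma 1(3) applies to every block:

$$
\Phi(\theta_{b+1})-\Phi(\theta_b)-\langle x_b,\Delta_b\rangle\le C_b/\Lambda. \tag{7}
$$

Because $\Phi$ is convex with $R$-Lipschitz gradient, the left side is at least $\|x_{b+1}-x_b\|^2/(2R)$. Using also the definition of $s_{b+1}$, we get

$$
\|x_{b+1}-x_b\|^2\le\frac{2RC_b}\Lambda,\qquad \|s_{b+1}\|^2\le\frac{64W^2R\,\chi_bC_b}\Lambda. \tag{8}
$$

### A.3 Proof of Lemma 2

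Only the ball needs an argument. Condition on the history and on the permutation. This fixes $a_1$ and the round $t_i$ of each probe, and all expectations below are conditional. Define

$$
A=\sum_{i=2}^na_i^2,\qquad A^0=\sum_{i=2}^n\langle\nabla f_{t_i}(y_b),v_i\rangle^2,\qquad \beta=(n-1)\varepsilon^2\le G^2/W .
$$

By (1), $|\sqrt A-\sqrt{A^0}|\le\sqrt\beta$. In particular, $A\le2A^0+2\beta$ and $A^0\le2A+2\beta$.

For $i\ge2$, the vector $v_i$ is uniform on the unit sphere of $v_1^\perp$. So, for every fixed $g$,

$$
\mathbb E\langle g,v_i\rangle^2\le\frac{\|g\|^2}{d-1},\qquad \mathbb E\langle g,v_i\rangle^4\le3\big(\mathbb E\langle g,v_i\rangle^2\big)^2 .
$$

Summing, and using Minkowski's inequality for the second bound, gives

$$
\mathbb EA^0\le G^2/W,\qquad \mathbb E(A^0)^2\le3(\mathbb EA^0)^2\le3(G^2/W)\,\mathbb EA^0. \tag{9}
$$

Since $\Lambda\ge320mW^{3/2}G$,

$$
\|h_b\|^2=\frac{64m^2}{\Lambda^2}(a_1^2+W^4A)\le\frac{1+WA/G^2}{1600}.
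$$

Hence $\chi_b=0$ implies $A>81G^2/W$, and therefore $A^0>64G^2/W$. By (9),

$$
\mathbb P(\chi_b=0)\le\frac1{64},\qquad \mathbb E[(1-\chi_b)A^0]\le\frac3{64}\mathbb EA^0 .
$$

It follows that $\mathbb E[(1-\chi_b)A]\le\frac{12}{64}\mathbb EA+\frac{14}{64}\beta$.

Now $C_b=(m^2/\Lambda)(\kappa_1a_1^2+\kappa_2W^2A)$, and the first summand is fixed. Thus

$$
\mathbb E[(1-\chi_b)C_b]\le\tfrac12\mathbb EC_b+\tfrac12m^2RW^2\beta/\Lambda .
$$

Finally, (2) and (5) give $m^2RW^2\beta/\Lambda\le3md^2R\varepsilon^2/\Lambda\le mGR/T$. Rearranging and averaging over the permutation proves the lemma. ∎

### A.4 Proof of Lemma 3

If $s_b=0$, then $y_b=x_b\in\mathcal X$. Otherwise $\chi_{b-1}=1$, and $y_b\in\mathcal X$ by (6) and Lemma 1(2). So all queries are feasible.

Let $u$ minimize $\sum_tf_t$ over $\mathcal X$, and let $\bar g_b$ be the average of $\nabla f_t(y_b)$ over the rounds of block $b$. The losses are fixed in advance, so $u$ is deterministic and $\bar g_b$ is determined by the history before the block.

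Each probe occurs in a uniformly random round of the block, independently of the frame. By (1), (2) and $\|s_b\|\le R$,

$$
\|\mathbb E_b\hat g_b-\bar g_b\|\le d\varepsilon,\qquad |\mathbb E_b\Gamma_b-m\langle\bar g_b,s_b\rangle|\le mR\varepsilon .
$$

By convexity and (1), the regret of block $b$ against $u$ is at most

$$
m\langle\bar g_b,x_b-s_b-u\rangle+\frac{2mGR}T\ \le\ \mathbb E_b\big[m\langle\hat g_b,x_b-u\rangle-\Gamma_b\big]+\frac{5mGR}T .
$$

Sum (7) over an epoch and apply Lemma 1(1). This gives, on every sample path,

$$
\sum_bm\langle\hat g_b,x_b-u\rangle\le2R\Lambda+\sum_bC_b .
$$

Whether a block is played, and with which parameters, is decided before it starts. We may therefore sum over all blocks, take expectations, and apply Lemma 2. The expected regret of all complete blocks is at most

$$
6GR+\mathbb E\sum_k\big(2R\Lambda_k+S^{(k)}\big),
$$

where $S^{(k)}$ is the final deficit of epoch $k$.

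Before the last block of an epoch, the deficit is at most $R\Lambda_k$. By (5), (6) and $|\Gamma_b|\le mGR$,

$$
S^{(k)}\le R\Lambda_k\Big(1+\frac1{512}+\frac1{128}\Big).
$$

The leftover rounds cost at most $2mGR\le R\Lambda_k/64$, where $k$ is the last epoch. Also $6GR\le6R\Lambda_0/128$. Adding these terms proves the lemma. ∎

### A.5 Proof of Lemma 4

Fix an epoch and write $\delta_t=\nabla f_t-\nabla f_{t-1}$. Let $I_b$ consist of the $2m-1$ rounds after the first round of block $b$, truncated at $T$. With the frame of block $b$, define

$$
U_b=\sum_{t\in I_b}\sum_{i=1}^n\omega_i^2\langle\delta_t(y_b),v_i\rangle^2 .
$$

The point $y_b$ is chosen before the frame. By (2), $\mathbb E_bU_b\le W\sum_{t\in I_b}\sup_x\|\delta_t(x)\|^2$. Each round belongs to at most two sets $I_b$. Given the history at the start of the epoch, we thus have

$$
\mathbb E\sum_bU_b\le2WV_T. \tag{10}
$$

**The gain of one shift.** Suppose $\chi_b=1$ and block $b+1$ is played in the same epoch, with its audit probe in round $t_0$. By (1), $\Gamma_{b+1}=m\langle g',s_{b+1}\rangle$ for some vector $g'$ with $\|g'-\nabla f_{t_0}(y_{b+1})\|\le\varepsilon$.

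For $i\ge1$, let $v_i,a_i,t_i$ refer to block $b$, and put $e_i=\langle g',v_i\rangle-a_i$. The inequality $2a(a+e)\ge a^2-e^2$ and (6) give

$$
\Gamma_{b+1}=\frac{8m^2}\Lambda\sum_i\omega_i^2\kappa_ia_i(a_i+e_i)\ \ge\ 4C_b-\frac{4m^2R}\Lambda\sum_i\omega_i^2e_i^2. \tag{11}
$$

Up to an error of absolute value at most $2\varepsilon$, the number $e_i$ equals

$$
\sum_{t=t_i+1}^{t_0}\langle\delta_t(y_b),v_i\rangle+\langle\nabla f_{t_0}(y_{b+1})-\nabla f_{t_0}(y_b),v_i\rangle .
$$

Apply Cauchy–Schwarz to the first term. Apply Bessel's inequality and smoothness to the second. Since $\sum_i\omega_i^2\le dW$,

$$
\sum_i\omega_i^2e_i^2\le6mU_b+3W^2L^2\|y_{b+1}-y_b\|^2+12dW\varepsilon^2 .
$$

By (8), with the convention $\chi_0C_0=0$,

$$
\|y_{b+1}-y_b\|^2\le3\big(\|x_{b+1}-x_b\|^2+\|s_{b+1}\|^2+\|s_b\|^2\big)\le\frac{192W^2R}\Lambda\big(2C_b+\chi_{b-1}C_{b-1}\big).
$$

Substitute these bounds into (11). By (5), $2304(mW^2LR/\Lambda)^2\le9/16$, so

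$$
\Gamma_{b+1}\ge4\chi_bC_b-\frac9{16}\big(2\chi_bC_b+\chi_{b-1}C_{b-1}\big)-\frac{24m^3R}\Lambda U_b-\frac{48m^2RdW\varepsilon^2}\Lambda. \tag{12}
$$

This also holds when $\chi_b=0$, because then $\Gamma_{b+1}=0$ and the right side is nonpositive.

**The deficit.** Sum (12) over $b<j$. Use $\Gamma_1=0$, $\,4-27/16\ge2$, $\,jm\le T$ and $mW\le3d$. For every block $j$ of the epoch,

$$
S_j\le2\chi_jC_j+\frac{144RG^2}\Lambda+\frac{24m^3R}\Lambda\sum_bU_b\ \le\ \frac{R\Lambda}2+\frac{24m^3R}\Lambda\sum_bU_b,
$$

where the last step uses (5) and (6). A failure therefore requires $\sum_bU_b>\Lambda^2/(48m^3)$. Markov's inequality and (10) finish the proof. ∎

### A.6 Proof of Theorems 1 and 2 and the upper bound in Theorem 4

Fix an allowed horizon $m$, with weight $W$, and let

$$
M=\max\big\{\ell(m),\ 20\sqrt{m^3WV_T}\big\}.
$$

Let $k^*$ be the first index with $\Lambda_{k^*}\ge M$. Since $\Lambda_0\le M$, we have $\Lambda_{k^*}\le2M$.

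Every epoch $k\ge k^*$ has $m_k\le m$. On the ball, $m^3W=(d-1)m^3/(mK-2)$ is nondecreasing in $m$ for $mK\ge3$. The general configuration has only one horizon. So, by Lemma 4, every such epoch fails with conditional probability at most $96/400<1/4$.

Epoch $k^*+j$ therefore starts with probability at most $4^{-j}$. Lemma 3 gives

$$
\mathcal R_T\le4R\Lambda_{k^*}\Big(2+\sum_{j\ge1}2^j4^{-j}\Big)\le24RM .
$$

For the general body, $m=2$ and $W=d$, which proves Theorem 1.

For the ball, $W\le3\bar d/m$ gives

$$
M=O\Big(m\sqrt{\bar dV_T}+\frac{\bar d^{3/2}G}{\sqrt m}+\frac{\bar d^2LR}m\Big),
$$

which proves (3). To obtain (4), define

$$
m'=\big(\bar d^2G^2/V_T\big)^{1/3},\qquad m''=\big(\bar d^3L^2R^2/V_T\big)^{1/4}.
$$

At $m=m'$, the first two terms both equal $\bar d^{7/6}G^{2/3}V_T^{1/6}$. At $m=m''$, the first and third both equal $\bar d^{5/4}(LR)^{1/2}V_T^{1/4}$.

Choose the allowed horizon nearest to $\lceil\max\{m',m''\}\rceil$, or the largest one if $V_T=0$. The smallest allowed horizon is at most $3$, and the largest is at least $\bar d/2$. Rounding and clipping thus add at most $O(\sqrt{\bar dV_T}+\bar dG+\bar dLR)$ to $M$. This proves (4) with $\bar d$ in place of $d$. ∎

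## B Proofs of the lower bounds

Call a sequence of linear losses *admissible* if it is $G$-Lipschitz and has $V_T\le V$. We prove each of the three terms separately, which suffices because their maximum is at least their average. Let $\mathcal F_t$ contain the learner's random seed and its observations before round $t$.

### B.1 A slowly modulated Gaussian instance

As in [3], we hide a mean vector in Gaussian noise. We redraw the noise only once per block and fade the losses in and out, which keeps the variation small.

Fix $\sigma>0$ and positive integers $P,B$ such that $N=PB$ satisfies

$$
N\ge\bar d,\qquad 4096(P-1)N\le\bar d^2. \tag{13}
$$

Put $s^2=\sigma^2/d$ and $\tau^2=\sigma^2/(64KN)\le s^2$. Draw independently $\mu\sim\mathcal N(0,\tau^2I)$ and $\xi_1,\dots,\xi_B\sim\mathcal N(0,s^2I)$, and let $\zeta_b=\mu+\xi_b$.

Divide the first $N$ rounds into $B$ blocks of length $P$. In round $j$ of block $b$, the loss is

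$$
x\mapsto\varphi_j\langle\zeta_b,x\rangle,\qquad \varphi_j=\min\{j,P+1-j\}/P .
$$

All later losses are zero. We have $0<\varphi_j\le1$ and $\sum_j\varphi_j\ge P/4$. Consecutive gradients differ by at most $\|\zeta_b\|/P$ inside a block, and by $\|\zeta_b-\zeta_{b+1}\|/P$ between blocks, where $\zeta_{B+1}=0$. Hence

$$
V_T\le\frac{P+3}{P^2}\sum_b\|\zeta_b\|^2\le\frac4P\sum_b\|\zeta_b\|^2. \tag{14}
$$

**Lemma 5.** *Suppose this random sequence is inadmissible with probability at most $10^{-6}\bar d/N$. Then every learner has regret at least $R\sigma\sqrt{\bar dN}/125$ on some admissible sequence.*

*Proof.* Apply Gram–Schmidt to the queries within each block. The observations are then equivalent to at most $2KN$ measurements of the form $\langle\mu,q\rangle+\mathcal N(0,s^2)$. Each unit vector $q$ is determined by the seed and the earlier measurements, and each noise is independent of the past.

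Given $\mathcal F_t$, the law of $\mu$ is therefore Gaussian with precision $\tau^{-2}I+s^{-2}\sum qq^\top$. Use the law of total variance and the inequality $\tau^2-(\tau^{-2}+z)^{-1}\le\tau^4z$ for $z\ge0$. This gives

$$
\mathbb E\big\|\mathbb E[\mu\mid\mathcal F_t]\big\|^2\le2KN\tau^4/s^2=\tau^2d/32 .
$$

Let $t$ lie in block $b$. Given $\mathcal F_t$ and $\mu$, the mean of $\xi_b$ is its projection onto the span of the earlier queries of that block. This projection consists of at most $2K(P-1)$ of the noises above. By Jensen's inequality and (13),

$$
\mathbb E\big\|\mathbb E[\xi_b\mid\mathcal F_t]\big\|^2\le2K(P-1)s^2\le\tau^2d/32 .
$$

The average query of round $t$ is $\mathcal F_t$-measurable and has norm at most $R$. So the learner's expected loss in that round is at least $-\frac12\varphi_jR\tau\sqrt{d/2}$.

The comparator $-R\mu/\|\mu\|$ has expected loss $-\varphi_jR\,\mathbb E\|\mu\|\le-\varphi_jR\tau\sqrt{d/2}$. The realized regret $Y$ against it thus satisfies

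$$
\mathbb EY\ge\frac N8R\tau\sqrt{d/2}\ge\frac{R\sigma\sqrt{\bar dN}}{91},\qquad \mathbb EY^2\le4R^2N^2\,\mathbb E\|\zeta_1\|^2\le8R^2N^2\sigma^2 .
$$

By Cauchy–Schwarz, inadmissible sequences contribute at most $\sqrt8\cdot10^{-3}R\sigma\sqrt{\bar dN}$ to $\mathbb EY$. Admissible sequences therefore contribute at least $R\sigma\sqrt{\bar dN}/125$, and one of them has at least this expected regret. ∎

To check admissibility, we use a Chernoff bound. If $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^k$ with $\Sigma\preceq\nu I$, then $\mathbb Ee^{\|X\|^2/(4\nu)}\le2^{k/2}$, so

$$
\mathbb P(\|X\|^2>z)\le e^{k/2-z/(4\nu)}. \tag{15}
$$

In particular,

$$
\mathbb P\big(\max_b\|\zeta_b\|>G\big)\le Ne^{d/2-dG^2/(8\sigma^2)}. \tag{16}
$$

### B.2 Proof of Theorem 3 and the lower bound in Theorem 4

**The term $\bar dG$.** Use the loss $\langle g,\cdot\rangle$ in every round, with $g$ uniform on the sphere of radius $G$. Then $V_T=0$.

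By rotational invariance, $\mathbb E[g\mid\mathcal F_t]$ is the projection of $g$ onto the span of the earlier queries. Its mean squared norm is at most $2K(t-1)G^2/d$. Every round with $t-1\le\bar d/8$ therefore has expected regret at least $GR/2$. All other rounds have nonnegative regret, so the total is at least $\bar dGR/16$.

**The term $\sqrt{\bar dV}$.** Assume $V>0$. Take $P=1$ and $\sigma^2=V/(32N)$, so that (13) holds for $N\ge\bar d$. By (14),

$$
V_T\le8N\|\mu\|^2+8\sum_b\|\xi_b\|^2 .
$$

Thus $V_T\le V$ unless $\|\mu\|^2>\sigma^2$ or $\sum_b\|\xi_b\|^2>3N\sigma^2$. By (15) and (16), the sequence is inadmissible with probability at most

$$
e^{d/2-16KN}+e^{-Nd/4}+Ne^{d/2-4dNG^2/V}.
$$

For large $N$, this is below $10^{-6}\bar d/N$. Lemma 5 gives regret at least $R\sqrt{\bar dV/32}/125$.

**The term $\bar d^{7/6}G^{2/3}V^{1/6}$.** Let $v=V/G^2$. If $v\le10^{11}/\bar d$, this term is $O(\bar dG)$. If $v\ge\bar d^2/1024$, it is $O(\sqrt{\bar dV})$. Both cases are covered above. Otherwise, take

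$$
P=\Big\lfloor\Big(\frac{\bar d^2}{1024v}\Big)^{1/3}\Big\rfloor,\qquad B=\Big\lfloor\frac{vP}4\Big\rfloor,\qquad \sigma=\frac G{20}.
$$

The arguments of both floors are at least one. So $P\ge(\bar d^2/v)^{1/3}/21$ and $B\ge vP/8$, which give

$$
N\ge\frac{\bar d^{4/3}v^{1/3}}{3528}\ge\bar d,\qquad 4096PN\le1024vP^3\le\bar d^2 .
$$

Hence (13) holds, and $N\le d^2$.

If all $\|\zeta_b\|\le G$, then (14) gives $V_T\le4BG^2/P\le V$, and the sequence is admissible. By (16), it is therefore inadmissible with probability at most $Ne^{-49d}\le10^{-6}\bar d/N$. Lemma 5 gives regret at least

$$
\frac{GR\sqrt{\bar dN}}{2500}\ \ge\ c\,R\,\bar d^{7/6}G^{2/3}V^{1/6}
$$

for a universal $c>0$. ∎
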